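\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\clog}{\textsc{C-Log}}
\newcommand{\All}{\mathbf{All}\,}
\newcommand{\Sel}{\mathbf{Select}\,}
\newcommand{\New}{\mathbf{New}\,}
\newcommand{\cAnd}{\mathbin{\mathbf{And}}}
\newcommand{\cOr}{\mathbin{\mathbf{Or}}}
\newcommand{\tr}{\mathbf{t}}
\newcommand{\fa}{\mathbf{f}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pr}[1]{\mathrm{#1}}
\newcommand{\body}{\mathrm{body}}

\title{A Strict Nesting Hierarchy for FO(C) at Every Fixed Positive Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in the causal language FO(C) relies on a transformation that removes
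nesting by introducing predicates of growing arity. We show that this growth is
unavoidable, even if the goal is to remove a single level of nesting. For all
$k\geq1$ and $j\geq0$, we construct a causal theory with $k$-ary endogenous
predicates and $j+1$ nested blocks of \textbf{Select} that cannot be expressed
with $j$ blocks, as long as all endogenous and auxiliary predicates have arity at
most $k$. The exogenous predicates of this theory have larger arity. The result
is unconditional, holds on finite structures, and allows the simulating theory to
use object creation and arbitrary first-order conditions. In contrast, on finite
structures, total creation-free theories can be freed of \textbf{Select}
altogether, within the same arity bound.
\end{abstract}

\section{Introduction}

A modelling language is often implemented by translating it to a small core
language. It is then natural to ask what such a translation has to cost. We study
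this question for \clog{}, a language for non-deterministic causal processes, and
for FO(C), its combination with first-order logic (FO) \citep{BVDVb}.

Causal laws in \clog{} can be nested. For example, the expression
\begin{equation}\label{eq:book}
\begin{array}{l}
\All c[\pr{Course}(c)]:\Sel l[\pr{Teaches}(l,c)]:\\
\qquad\All s[\pr{Takes}(s,c)]:\Sel t[\pr{Offers}(l,s,t)]:\pr{Booked}(t)
\end{array}
\end{equation}
says that each course is given a lecturer, who then books a time slot for each of
its students. A model records only the set of booked slots. The two rounds of
choices that led to this set are hidden.

\citet{BVDVa} proved that every FO(C) theory can be brought to Nesting Normal
Form (NestNF), and from there to FO(ID), the extension of FO with inductive
definitions. This gave the first solver for FO(C). Their unnesting step names a
subexpression by a new predicate, with one argument for each variable in scope.
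Thus, the arity grows with the nesting, and the number of ground atoms grows
exponentially with the arity, even if the original process has only a unary
effect. They observe that their transformation contains redundancies. One might
hope for a better one that leaves the arity unchanged, perhaps with a more liberal
normal form as its target.

We prove that no normal form of bounded height has this property. For every bound
$k\geq1$ on the arity of endogenous and auxiliary predicates, each additional
block of \textbf{Select} increases the expressive power of FO(C) on finite
structures (Theorem~\ref{thm:main}). Our separating theories contain loops over
negation, and we show that this is essential: on finite structures, a total
creation-free theory can always be translated to a theory without
\textbf{Select} within the same arity bound (Theorem~\ref{thm:total}).

The closest earlier results are the quantifier alternation hierarchy of FO
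\citep{CH82}, its counterpart for circuits \citep{Sip83,Has86,RST15}, and the arity
hierarchy of existential second-order logic \citep{Ajt83}. They do not separate the
levels studied here. Already the lowest level contains FO conditions with
arbitrarily many alternations. Moreover, as we will see, all levels have
witnesses of the same size, $O(n^k\log n)$ bits on a domain with $n$ elements.

Our proof exploits a different gap. The \emph{order} of the events in a causal
process carries $\Theta(n^k\log n)$ bits, and nested choices can inspect all of
them. An FO condition is evaluated in one \emph{state} of the process, which
carries only $O(n^k)$ bits. We use the order as the seed of a pseudorandom
projection that simplifies all conditions in all states simultaneously. After
this, only the nesting of the causal theory is left to do any computation. The
projections adapt those of \citet{COST16}, and their analysis uses the methods of
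\citet{Has14}, \citet{Kel21} and \citet{Lyu22}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hier} proves the
hierarchy and Section~\ref{sec:total} treats total theories. In
Section~\ref{sec:ex} we return to expression~\eqref{eq:book}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Structures are finite, vocabularies consist of predicate symbols, and formulas
are built with equality, $\neg,\land,\lor,\forall$ and $\exists$. In three-valued
interpretations, formulas are evaluated with Kleene's truth tables. We write $[b]$
for $\{1,\dots,b\}$. Logarithms have base $2$.

\subsection{Syntax of \clog}

\emph{Causal effect expressions} (CEEs) are generated by the grammar
\[
C::= P(\bar x)\mid C\leftarrow\varphi\mid C\cAnd C\mid C\cOr C\mid
\All x[\varphi]:C\mid\Sel x[\varphi]:C\mid\New x:C,
\]
where $\varphi$ is an FO formula. We omit the qualification $[\tr]$. A quantifier
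over a tuple abbreviates a sequence of quantifiers, the last of which carries the
qualification. A \emph{causal theory} is a CEE without free variables. A list of
CEEs stands for their \textbf{And}-conjunction. A predicate is \emph{endogenous}
if it occurs in an atom-expression, and \emph{exogenous} otherwise. A theory is
\emph{creation-free} if it does not use \textbf{New}. As in \citet{BVDVa}, an FO(C)
theory consists of one causal theory and finitely many FO sentences.

\subsection{Semantics of \clog}

We use the semantics of \citet{BVDVa}, written out on the ground level. Fix a
causal theory $\Delta$ and a structure $I$ with domain $D$. As in that paper, the
growing domain is represented by a set $\mathcal S$ of initial elements and an
endogenous unary predicate $\U$ for the created ones. Thus, $\New x:C$ is read as
$\New x:(\U(x)\cAnd C)$, and the other quantifiers and the exogenous relations are
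relativised to $\mathcal S\cup\U$. In a creation-free theory, all elements are
initial and these conventions have no effect.

An \emph{instance} is an occurrence of a subexpression of $\Delta$, together with
values in $D$ for the variables quantified above it. Instances form a tree. A
quantifier has one child for each element of $D$, \textbf{And} and \textbf{Or} have
two children, and a rule has one. A leaf is labelled with a domain atom, its
\emph{head}. An edge leaving a rule, an \textbf{All} or a \textbf{Select} has a
\emph{guard}, namely the instantiated formula $\varphi$. The conjunction of the
guards on the path from the root to an instance $v$ is denoted $\body(v)$.

A \emph{selection} chooses one child of each \textbf{Or}- and
\textbf{Select}-instance, and at most one child of each \textbf{New}-instance.
Different \textbf{New}-instances must choose different elements. The elements
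chosen by none of them are the initial ones. An instance is \emph{kept} if the path
to it follows these choices, and \emph{relevant} if moreover its body is true in
$I$. The selection \emph{succeeds} if every relevant \textbf{Select}- or
\textbf{New}-instance has a relevant child.

The kept leaves form a set of rules, whose well-founded fixpoint can be described
as follows \citep{DV07}. A \emph{well-founded induction} is a sequence
$J_0,\dots,J_s$ of three-valued interpretations of the endogenous atoms. In $J_0$
all atoms are unknown, and $J_{i+1}$ is obtained from $J_i$ in one of two ways:
\begin{itemize}
\item an unknown atom is made true, where some kept leaf with this head has a body
that is true in $J_i$;
\item a non-empty set of unknown atoms is made false, where every kept leaf with
its head in this set has a body that is false in $J_{i+1}$.
\end{itemize}
All inductions that cannot be extended end in the well-founded fixpoint. We have
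$I\models\Delta$ if, for some selection that succeeds, a well-founded induction
ends in $I$ (with $\U=D\setminus\mathcal S$). The theory is \emph{total} if the
well-founded fixpoint is two-valued for every structure and selection.

\subsection{Circuits}

Circuits have AND and OR gates of unbounded fan-in and literals as inputs. Their
\emph{bottom fan-in} is the largest fan-in in the layer next to the inputs. An
\emph{alternating formula} of depth $d$ is a tree with $d$ alternating layers of
AND and OR gates and no negations, in which all leaves are at depth $d$. We use the
depth hierarchy theorem of \citet{Sip83} and \citet{Has86} in the following form.

\begin{thm}[{\citealp[Theorem~6]{RST15}}]\label{thm:sipser}
Fix $d\geq2$. For infinitely many $V$, there is a read-once alternating formula of
depth $d$ on $V$ variables that is not computed by any circuit of depth $d$, size
at most $2^{V^{1/(6(d-1))}}$ and bottom fan-in at most $(\log V)/(10(d-1))$.
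\end{thm}

By De Morgan duality, we may assume that the top gate of this formula is an OR.

\section{A Hierarchy of Nested Choices}\label{sec:hier}

\subsection{Select-Depth and Translations}

\begin{definition}
For a branch of the parse tree of a CEE, list its \textbf{All}- and
\textbf{Select}-nodes in order, skipping all other nodes, and count the maximal
blocks of consecutive \textbf{Select}-nodes in the list. The \emph{Select-depth} of
the CEE is the maximum of this number over all branches. The Select-depth of an
FO(C) theory is that of its causal theory.
\end{definition}

Expression~\eqref{eq:book} has Select-depth $2$. Note that \textbf{Or},
\textbf{New} and the quantifiers in FO formulas are not counted.

\begin{definition}
Let $\Delta$ be a causal theory over $\Sigma$. An FO(C) theory $\T$ over
$\Sigma'\supseteq\Sigma$ is a \emph{$k$-ary translation} of $\Delta$ if
\begin{itemize}
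\item the finite models of $\Delta$ are exactly the restrictions to $\Sigma$ of the
finite models of $\T$, and
\item the \emph{auxiliary} predicates, i.e., those in $\Sigma'\setminus\Sigma$, and
the endogenous predicates of $\T$ have arity at most $k$.
\end{itemize}
\end{definition}

There is no bound on the size of $\T$ or on the number of auxiliary predicates. If
the endogenous predicates of $\Delta$ are at most $k$-ary and exogenous predicates
stay exogenous, as they do in the transformations of \citet{BVDVa}, then the second
condition restricts only the auxiliary predicates.

\begin{thm}\label{thm:main}
For all $k\geq1$ and $j\geq0$, there is a creation-free causal theory of
Select-depth $j+1$, with two endogenous predicates of arity $k$, that has no $k$-ary
translation of Select-depth at most $j$.
\end{thm}

A theory is in NestNF if it is a conjunction of expressions
$\All\bar x[\varphi]:C$ in which the parse tree of $C$ has height at most one. If we
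allow height $h$ instead, the Select-depth is still at most $h$. Hence:

\begin{corollary}
For all $k,h\geq1$, some causal theory with $k$-ary endogenous predicates has no
$k$-ary translation whose causal theory is a conjunction of expressions
$\All\bar x[\varphi]:C$ with $C$ of height at most $h$.
\end{corollary}

The proof of Theorem~\ref{thm:main} has four parts. In Section~\ref{ssec:theory},
we define the theory and show that it can evaluate formulas that depend on a hidden
seed. In Section~\ref{ssec:tests}, we describe what a translation of Select-depth
$j$ can compute. Section~\ref{ssec:switch} provides a switching lemma. In
Section~\ref{ssec:circ}, we use it to turn a translation into a circuit that
contradicts Theorem~\ref{thm:sipser}. Throughout, $k$ and $j$ are fixed,
\[
m=1+12(j+1)(2k+1),
\]
the domain size $n$ is a sufficiently large power of two, and $N=n^k$.

\subsection{From Seeded Formulas to \clog}\label{ssec:theory}

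We first show how a causal theory can impose an order that is not visible in its
models. Consider a finite set of \emph{events}. Each event $a$ has two atoms,
$\pr{Ready}(a)$ and $\pr{Wait}(a)$. We use the abbreviation
\[
a\prec a'\qquad\text{for the CEE}\qquad\pr{Wait}(a')\leftarrow\neg\pr{Ready}(a).
\]

\begin{lemma}\label{lem:acyclic}
Let $E$ be a set of pairs of events. Take the rules
$\pr{Ready}(a)\leftarrow\neg\pr{Wait}(a)$ for all events $a$, and $a\prec a'$ for
all $(a,a')\in E$. Their well-founded fixpoint makes all $\pr{Ready}$-atoms true and
all $\pr{Wait}$-atoms false if and only if $E$ is contained in a strict linear
order.
\end{lemma}
\begin{proof}
Given such an order, go through the events in increasing order. For each event $a$,
first make $\pr{Wait}(a)$ false and then $\pr{Ready}(a)$ true. This is a
well-founded induction. Conversely, consider an induction with the stated limit. If
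$(a,a')\in E$, then $\pr{Ready}(a)$ is decided strictly before $\pr{Wait}(a')$,
which is decided strictly before $\pr{Ready}(a')$. Hence, we can order the events by
the step at which their $\pr{Ready}$-atom is decided.
\end{proof}

The theory for Theorem~\ref{thm:main} is
\[
\Delta=\left\{\begin{array}{l}
\All\bar a[\neg\pr{Wait}(\bar a)]:\pr{Ready}(\bar a)\\[2pt]
\All\bar a_1,\bar a_2[\pr{Arc}(\bar a_1,\bar a_2)]:\bar a_1\prec\bar a_2\\[2pt]
\All\bar x_0:\Sel\bar y_0:\ \cdots\ \All\bar x_j:\Sel\bar y_j[\pr{Opt}(\bar p)]:\\
\qquad\All\bar a_1,\bar a_2,\bar a_3[\pr{Avoid}(\bar p,\bar a_1,\bar a_2,\bar a_3)]:
(\bar a_2\prec\bar a_1)\cOr(\bar a_3\prec\bar a_2)
\end{array}\right\}.
\]
Here, events are $k$-tuples, the $\bar x_i$ and $\bar y_i$ are $m$-tuples, and
$\bar p$ is the concatenation $\bar x_0\bar y_0\cdots\bar x_j\bar y_j$. The
Select-depth is $j+1$. Choosing one of two arcs while avoiding cycles is the
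mechanism of the polygraphs of \citet{Pap79}.

Let $I$ be a structure in which $\pr{Ready}$ is full and $\pr{Wait}$ is empty. By
Lemma~\ref{lem:acyclic}, $I\models\Delta$ if and only if some strict linear order
$<$ on $D^k$ contains $\pr{Arc}$ and satisfies
\begin{equation}\label{eq:game}
\begin{array}{l}
\forall\bar x_0\exists\bar y_0\cdots\forall\bar x_j\exists\bar y_j:\
\pr{Opt}(\bar p)\ \land\\
\qquad\forall\bar a_1\bar a_2\bar a_3:
\bigl(\neg\pr{Avoid}(\bar p,\bar a_1,\bar a_2,\bar a_3)\lor
\bar a_2<\bar a_1\lor\bar a_3<\bar a_2\bigr).
\end{array}
\end{equation}
Indeed, a selection provides Skolem functions for the $\bar y_i$ and picks one of
the last two disjuncts. It succeeds exactly when all resulting tuples $\bar p$
satisfy $\pr{Opt}$.

A \emph{seed} is a string of $(N/2)\log(n/4)$ bits. A \emph{subcube} is a set of
seeds defined by a conjunction of conditions on single bits; it may be empty.

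\begin{definition}
A \emph{seeded formula} $H$ is an alternating formula of depth $2j+2$, with an AND
on top and fan-ins between $1$ and $n^m$, in which every leaf is labelled with a
Boolean variable and a subcube. For an assignment $z$ to the variables and a seed
$\sigma$, a leaf is true if its variable is true in $z$ and its subcube contains
$\sigma$. The resulting value of the formula is denoted $H(z,\sigma)$.
\end{definition}

\begin{lemma}\label{lem:encode}
For every seeded formula $H$, there are structures $I_z$ on a common domain of size
$n$ such that $I_z\models\Delta$ if and only if $H(z,\sigma)$ holds for some seed
$\sigma$. The value of each $\pr{Opt}$-atom in $I_z$ is one of the variables of $z$,
and the other predicates do not depend on $z$.
\end{lemma}
\begin{proof}
Let $\pr{Ready}$ be full and $\pr{Wait}$ empty. Among the $N$ events, designate
$N/2$ as \emph{registers} and $n/4+1$ others as $\tau_0,\dots,\tau_{n/4}$. We view a
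seed as an assignment of a value in $\{0,\dots,n/4-1\}$ to each register. Let
$\pr{Arc}$ consist of the pairs $(\tau_i,\tau_{i+1})$ and, for each register $\rho$,
the pairs $(\tau_0,\rho)$ and $(\rho,\tau_{n/4})$. A linear order that contains
$\pr{Arc}$ defines a seed: the value of $\rho$ is the $i$ with
$\tau_i<\rho<\tau_{i+1}$. Every seed arises in this way.

By repeating subformulas, make all fan-ins of $H$ exactly $n^m$, and identify the
leaves with the tuples $\bar p$. Let $\pr{Opt}(\bar p)$ be the variable of leaf
$\bar p$. The subcube of this leaf is a product of sets of allowed values, one for
each register. Let $\pr{Avoid}$ consist of the tuples
$(\bar p,\tau_i,\rho,\tau_{i+1})$ such that $i$ is not allowed for $\rho$ at leaf
$\bar p$. Now \eqref{eq:game} says precisely that $H(z,\sigma)$ holds for the seed
$\sigma$ defined by $<$.
\end{proof}

\subsection{From Translations to Tests}\label{ssec:tests}

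For the remainder of Section~\ref{sec:hier}, assume that $\T$ is a $k$-ary
translation of $\Delta$ of Select-depth at most $j$. All constants, including those
in $O$-notation, depend only on $k$, $j$ and $\T$. Let $I_z$ be any family of
structures given by Lemma~\ref{lem:encode}. Since the arity of $\pr{Opt}$ exceeds
$k$, this predicate is exogenous in $\T$.

\begin{definition}
A \emph{snapshot} consists of a two-valued interpretation of the auxiliary
predicates, a set $\mathcal S\subseteq D$, and a three-valued interpretation $J$ of
the endogenous atoms of $\T$. Its \emph{tests} are the following Boolean functions
of $z$:
\begin{itemize}
\item ``the FO sentences of $\T$ hold in the given expansion of $I_z$'';
\item for each instance $v$ of the causal theory of $\T$, ``$\body(v)$ is true in
$J$'' and ``$\body(v)$ is false in $J$'', where the exogenous predicates are
interpreted as in that expansion.
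\end{itemize}
\end{definition}

There are at most $2^{\gamma N}$ snapshots, for a constant $\gamma$. Truth and
falsity in Kleene's sense are computed by pushing negations inwards and replacing
quantifiers by gates of fan-in $n$. Hence, there are integer constants $c,e\geq1$
such that all tests of any one snapshot are gates of a single circuit of depth at
most $e$ with at most $n^c$ gates, inputs included. The depth $e$ may be much larger
than $j$.

Let $\Pi_0=\Sigma_0$ be the class of Boolean combinations of $O(1)$ tests. A
$\Pi_{i+1}$-formula is a conjunction of $n^{O(1)}$ $\Sigma_i$-formulas, and a
$\Sigma_{i+1}$-formula is a disjunction of $n^{O(1)}$ $\Pi_i$-formulas. By
distributivity, each of these classes is closed under binary conjunction and
disjunction.

\begin{lemma}\label{lem:tests}
The function ``$I_z\models\Delta$'' of $z$ is a disjunction of $2^{O(N\log n)}$
$\Pi_{2j+1}$-formulas, each of which uses tests of only $O(N)$ snapshots.
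\end{lemma}
\begin{proof}
A \emph{witness} consists of the following data for $\T$:
\begin{enumerate}
\item an interpretation of the auxiliary predicates;
\item the choices of a selection at the \textbf{New}-instances;
\item a sequence $J_0,\dots,J_s$ that starts with all endogenous atoms unknown, in
each step makes one unknown atom true or a non-empty set of unknown atoms false, and
ends in the values prescribed by $I_z$ and items 1 and 2;
\item for each atom that is true in $J_s$, a leaf with that head, its
\emph{support}.
\end{enumerate}
The set of witnesses does not depend on $z$. Item 2 is determined by naming, for
each element, the instance that creates it, if any. Items 3 and 4 are determined by
a step number and at most one leaf for each of $O(N)$ atoms. Thus, there are
$2^{O(N\log n)}$ witnesses. Each of them gives $s+1=O(N)$ snapshots.

Fix a witness. We must express that the choices at \textbf{Or}- and
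\textbf{Select}-instances can be made so that the selection succeeds and the
sequence is a well-founded induction with the given supports. Call an instance
\emph{marked} if it lies on a path from the root to a support, and
\emph{admissible} if none of its siblings is marked. We define a formula $G_v$ for
each instance $v$.
\begin{itemize}
\item If $v$ is a leaf whose head is made false in the step from $J_i$ to $J_{i+1}$,
then $G_v$ tests that $\body(v)$ is false in $J_{i+1}$. If $v$ is the support of an
atom that is made true in this step, then $G_v$ tests that $\body(v)$ is true in
$J_i$. For other leaves, $G_v$ is true.
\item For an \textbf{And}-, rule- or \textbf{All}-instance, $G_v$ is the conjunction
of $G_{v'}$ over all children $v'$.
\item For an \textbf{Or}-instance, $G_v$ is the disjunction of $G_{v'}$ over the
admissible children $v'$.
\item For a \textbf{Select}-instance, $G_v$ is the disjunction, over the admissible
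children $v'$, of
\[
G_{v'}\land\bigl(\text{$\body(v)$ is false in $J_s$}\ \lor\
\text{$\body(v')$ is true in $J_s$}\bigr).
\]
\item For a \textbf{New}-instance with chosen child $v'$, $G_v$ is $G_{v'}$ if $v'$
is admissible, and false otherwise. If there is no chosen child, then $G_v$ is false
if $v$ is marked, and otherwise it tests that $\body(v)$ is false in $J_s$.
\end{itemize}
Choices in different subtrees are independent. By induction, therefore, $G_v$ holds
if and only if the remaining choices in the subtree of $v$ can be made so that,
provided $v$ is kept, the following holds in this subtree: all marked instances are
kept, all kept leaves pass their tests, and all relevant \textbf{Select}- and
\textbf{New}-instances have a relevant child. It follows that $I_z$ expands to a
model of $\T$ if and only if, for some witness, both $G_{\mathrm{root}}$ and the
test for the FO sentences hold.

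It remains to count alternations. For a subexpression $C$, let $i(C)$ be its
Select-depth and let $i'(C)$ be the Select-depth of $\Sel x:C$. We claim that for
instances $v$ of $C$, the formula $G_v$ can be written both in $\Pi_{2i(C)+1}$ and
in $\Sigma_{2i'(C)}$. This is clear for atoms. For \textbf{And}, \textbf{Or}, rules
and \textbf{New}, it follows from closure under binary connectives. If $C$ is
$\All x[\varphi]:C'$, then $i(C)=i(C')$ and $i'(C)=i(C)+1$, and $G_v$ lies in
$\Pi_{2i(C)+1}\subseteq\Sigma_{2i'(C)}$. If $C$ is $\Sel x[\varphi]:C'$, then
$i(C)=i'(C)=i'(C')\geq1$, and $G_v$ lies in
$\Sigma_{2i'(C)}\subseteq\Pi_{2i(C)+1}$. The parse tree is fixed, so all sizes
remain polynomial.
\end{proof}

\subsection{From DNFs to Decision Trees}\label{ssec:switch}

The next lemma is a multi-switching lemma in the sense of \citet{Has14}, for block
projections like those of \citet{COST16}. The live blocks need not be independent.
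To handle this, we use the encoding argument of \citet{Raz95} in the form given by
\citet{Kel21}, which \citet{Lyu22} extended to families of DNFs. Their statements
concern restrictions, so we give a proof for projections.

\begin{lemma}\label{lem:switch}
For every $b\geq2$ there is a constant $\kappa$ with the following property. Let
$\mathcal F$ be a set of at most $M$ DNFs of width less than $b$, over variables
that are partitioned into blocks of size $b$. Let $h\geq1$ be an integer, let
$0<q\leq1$, and let $L$ be a random set of blocks such that
\[
\Pr[B\subseteq L]\leq q^{|B|}\qquad\text{for every set $B$ of at most $2bh$ blocks.}
\]
Independently, draw $w_\beta$ uniformly from $\{0,1\}^b\setminus\{1^b\}$ for each
block $\beta$. Replace all variables of a block $\beta\in L$ by one new variable
$y_\beta$, and fix every other block $\beta$ to $w_\beta$. Then, except with
probability at most $(\kappa Mq^b)^h$, there is a decision tree of depth at most
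$2bh$ at each leaf of which every member of $\mathcal F$ is computed by a decision
tree of depth less than $b$.
\end{lemma}
\begin{proof}
Delete contradictory terms, and fix an order of the terms in each DNF and of the
literals in each term. A \emph{state} assigns strings in $\{0,1\}^b$ to some blocks
and leaves the others free. In the initial state, the blocks in $L$ are free and
every other block $\beta$ has value $w_\beta$. To \emph{query} a free block $\beta$
is to read $y_\beta$ and assign $0^b$ or $1^b$ to the block accordingly.

A DNF $F$ can be evaluated from a state as follows. Find the first term that has no
false literal. If there is none, return $0$. If it meets no free block, return $1$.
Otherwise, query all free blocks that it meets, and repeat. Either this procedure
always makes fewer than $b$ queries, or it has a \emph{long run}: an execution, cut
off after the first term at which the number of queries reaches $b$. A long run
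treats at most $b$ terms and queries between $b$ and $2b$ blocks.

We build the common tree in rounds. If no member of $\mathcal F$ has a long run from
the current state, we stop. Otherwise, we take the first such member and its first
long run, query all blocks of this run, and continue for every possible outcome. If
no branch has $h$ rounds, the tree is as required. Otherwise, call the pair $(L,w)$
\emph{bad}, and consider the first $h$ rounds of the first branch that has $h$
rounds. Let $B\subseteq L$ be the set of blocks queried in them, so that
$bh\leq|B|\leq2bh$. Each $\beta\in B$ belongs to exactly one of the $h$ long runs,
where it is queried for one term $T_\beta$.

Call a bad pair \emph{aligned} if, for each $\beta\in B$, the string $w_\beta$
satisfies the literals of $T_\beta$ that lie in $\beta$. Since $T_\beta$ has fewer
than $b$ literals, some string other than $1^b$ does so. Badness, $B$ and the
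$T_\beta$ depend only on $L$ and on the $w_\beta$ with $\beta\notin L$. Therefore,
\[
\Pr[\text{aligned}]\geq2^{-2b^2h}\Pr[\text{bad}].
\]

The \emph{record} of a bad pair lists, for each of the $h$ rounds, the DNF, the
positions of the literals in free blocks in each term of its long run, the answers
in that run, and the answers on the branch. There are at most $(\kappa_0M)^h$
possible records, where $\kappa_0$ depends only on $b$.

For an aligned pair, $B$ can be computed from $w$ and the record, without knowing
$L$. We maintain the total assignment obtained from the current state by giving each
free block $\beta$ the value $w_\beta$. Initially, this is just $w$. The next term of
the current run is the first term of the recorded DNF that this assignment
satisfies. Indeed, the earlier terms have a false literal in the current state, and
the term itself is satisfied by alignment. The record identifies the free blocks of
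this term, and we overwrite them with the answers of the run. At the end of the
round, we overwrite the blocks of the run with the answers on the branch.

Thus, each $w$ determines at most $(\kappa_0M)^h$ sets, of size between $bh$ and
$2bh$, one of which must be contained in $L$ if $(L,w)$ is aligned. As $L$ is
independent of $w$, we get $\Pr[\text{aligned}]\leq(\kappa_0Mq^b)^h$. The lemma
follows with $\kappa=2^{2b^2}\kappa_0$.
\end{proof}

\subsection{From Translations to Circuits}\label{ssec:circ}

\begin{lemma}\label{lem:circuit}
Assume that $\T$ exists and that $n$ is a sufficiently large power of two. Let $f$
be a read-once alternating formula of depth $2j+2$, with an AND on top and with
$V\leq n^{m-1}$ variables. Then $f$ is computed by a circuit of depth $2j+3$ with an
OR on top, size $2^{O(N^2)}$ and bottom fan-in $O(1)$.
\end{lemma}

To prove this, we hide each variable of $f$ at an address that is determined by the
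seed. The address has $e$ parts, one for each layer of the circuits for the tests. A
second family of variables, arranged like the skewed Sipser formulas of
\citet{COST16}, will ensure that only the intended addresses can be used. Recursive
addressing in which one secret governs both a check and a data entry also occurs in
\citet{Man26}. Set
\[
\ell=\lfloor(\log n)/e\rfloor,\qquad b=4e(c+2),\qquad
h=\lceil(\gamma+2)N/\log n\rceil .
\]

\paragraph{Addresses.}
Consider a forest with roots $1,\dots,V$ at level $0$. A node $\nu$ at a level $r<e$
has children $\nu(a,\lambda)$ for $a\in\{0,1\}^\ell$ and $\lambda\in[b]$. Each level
has at most $Vnb^e\leq n^{m+1}$ nodes.

Choose $e$ disjoint parts of the seed, numbered $0,\dots,e-1$, each of
$\Lambda\geq N\log n/(4e)$ bits. To every node $\nu$ at level $r<e$, we assign a list
of $\ell$ positions in part $r$. The bits of a seed $\sigma$ at these positions form
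the \emph{address} $a_\sigma(\nu)\in\{0,1\}^\ell$. Reading overlapping parts of one
seed in this way is an idea of \citet{NW94}.

\begin{lemma}\label{lem:expand}
The lists can be chosen so that, for all $g\leq2bh$, the lists of any $g$ nodes at
the same level together contain at least $g\ell/2$ distinct positions.
\end{lemma}
\begin{proof}
Treat each level separately, and choose all positions independently and uniformly.
Expose the $g\ell$ positions of $g$ given nodes one by one. Each repeats an earlier
one with conditional probability at most
$\varepsilon=2bh\ell/\Lambda=O(1/\log n)$. Hence, more than half of them are repeats
with probability at most $2^{g\ell}\varepsilon^{g\ell/2}$. The probability that some
set of nodes fails is at most
\[
\sum_{g\geq1}\bigl(n^{m+1}(4\varepsilon)^{\ell/2}\bigr)^g .
\]
This tends to $0$, because $\ell=\Theta(\log n)$ and $\varepsilon$ tends to $0$.
\end{proof}

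\paragraph{The seeded formula.}
Fix such lists. Every node $\nu$ has a \emph{data variable} $x_\nu$ and a
\emph{check variable} $x'_\nu$. The data variables of the roots are the variables
$x=(x_1,\dots,x_V)$ of $f$. Let $z$ consist of all variables at level $e$.

For a root $i$, a tuple $\bar\lambda\in[b]^e$ and a seed $\sigma$, let
$\mu_\sigma(i,\bar\lambda)$ be the node at level $e$ that is reached from $i$ by
moving, in the $r$-th step, from the current node $\nu$ to
$\nu(a_\sigma(\nu),\lambda_r)$. With $\bar1=(1,\dots,1)$, define
\[
H(z,\sigma)=f\bigl(x_{\mu_\sigma(1,\bar1)},\dots,x_{\mu_\sigma(V,\bar1)}\bigr)\
\land\ \bigwedge_{i,\bar\lambda}x'_{\mu_\sigma(i,\bar\lambda)} .
\]
This can be written as a seeded formula. For fixed $i$ and $\bar\lambda$, there are
$2^{e\ell}\leq n$ candidates $\mu$ for $\mu_\sigma(i,\bar\lambda)$, and the seeds
leading to each candidate form a subcube. So each variable in the display is an OR
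of at most $n$ labelled leaves. For the data variables, we merge these ORs with the
bottom gates of $f$, which are ORs. For the check variables, we attach them to the
top gate, inserting gates of fan-in one where needed. All fan-ins are at most
$\max(Vn,V+Vb^e)\leq n^m$. From now on, $I_z$ is the family that
Lemma~\ref{lem:encode} gives for this $H$. This also fixes the tests.

\paragraph{Projections.}
For a node $\nu$ at level $r<e$ and $a\in\{0,1\}^\ell$, the variables
$x_{\nu(a,\lambda)}$ with $\lambda\in[b]$ form a \emph{data block}, and the variables
$x'_{\nu(a,\lambda)}$ form a \emph{check block}. Given a seed $\pi$, these two blocks
are \emph{live} if $a=a_\pi(\nu)$, and \emph{dead} otherwise.

A \emph{projection} is given by a seed $\pi$ and a string other than $1^b$ for each
dead block. It acts in $e$ steps, for $r=e-1,\dots,0$. At every node $\nu$ of level
$r$, it replaces all variables of the live data block by $x_\nu$, all variables of
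the live check block by $x'_\nu$, and each dead block by its string. Finally, it sets
$x'_i=1$ for all roots $i$. Every variable thereby becomes a function of $x$. In
particular, we obtain an assignment $z(x)$.

\begin{lemma}\label{lem:survive}
For every projection and every $x$, we have $I_{z(x)}\models\Delta$ if and only if
$f(x)=1$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:encode}. The paths determined by the seed $\pi$ of the
projection pass through live blocks only, so $H(z(x),\pi)=f(x)$. This proves one
direction.

Suppose now that $H(z(x),\sigma)$ holds for some seed $\sigma$. Call a node
\emph{visited} if it lies on the path to some $\mu_\sigma(i,\bar\lambda)$. We show,
from level $e$ up to the roots, that every visited node $\nu$ has $x'_\nu=1$ and, if
its level is less than $e$, also $a_\sigma(\nu)=a_\pi(\nu)$. At level $e$, this is
part of $H$. For any other visited node $\nu$, all $b$ children
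$\nu(a_\sigma(\nu),\lambda)$ are visited. Their check block therefore has value
$1^b$, so it is live. This gives both claims for $\nu$. It follows that
$\mu_\sigma=\mu_\pi$, and hence $f(x)=H(z(x),\pi)=1$.
\end{proof}

\begin{lemma}\label{lem:collapse}
There is a projection with the following property. For every snapshot, there is a
decision tree on $x$ of depth at most $N$, at each leaf of which every test of that
snapshot, applied to $z(x)$, is computed by a decision tree of depth less than $b$.
\end{lemma}
\begin{proof}
We choose the steps of the projection one at a time. After $i$ steps, we maintain
that every snapshot has a tree of depth at most $2bhi$, at each leaf of which every
gate of height at most $i$ in its circuit has a decision tree of depth less than $b$.
This holds for $i=0$. Note that $2bhe=O(N/\log n)$ is at most $N$.

Suppose that it holds for some $i<e$. The next step concerns level $r=e-1-i$. Choose
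part $r$ of $\pi$ and the strings for this step uniformly at random. Consider a set
$B$ of at most $2bh$ blocks of this step. If they can all be live, then $B$ contains
at most two blocks for each node of level $r$. By Lemma~\ref{lem:expand}, their being
live prescribes at least $|B|\ell/4$ bits of the seed. So the set of live blocks
satisfies the hypothesis of Lemma~\ref{lem:switch} with $q=2^{-\ell/4}$.

Fix a snapshot and a leaf of its current tree. On the inputs that reach this leaf,
every gate of height at most $i+1$ is computed by a DNF of width less than $b$ or by
the negation of one. Apply Lemma~\ref{lem:switch} to these at most $n^c$ DNFs. Since
$q^b\leq2^{b/4}n^{-(c+2)}$, the failure probability is at most
\[
(\kappa n^cq^b)^h\leq n^{-h}\leq2^{-(\gamma+2)N}.
\]
There are at most $2^{\gamma N}\cdot2^N$ pairs of a snapshot and a leaf, so one choice
works for all of them. Under this choice, each query in an old tree becomes a
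constant or a query to a new variable. Attaching the new trees to the leaves of the
old ones establishes the invariant for $i+1$.

After $e$ steps, all gates are covered. Setting the check variables of the roots to
$1$ does not increase any depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Take the projection of Lemma~\ref{lem:collapse}. By Lemmas~\ref{lem:survive}
and~\ref{lem:tests}, $f(x)$ is a disjunction of $2^{O(N\log n)}$
$\Pi_{2j+1}$-formulas in tests applied to $z(x)$. Each disjunct uses $O(N)$
snapshots. Split it into $2^{O(N^2)}$ cases, according to the leaf that $x$ reaches
in the tree of each of these snapshots.

A case is described by a conjunction of literals, which we add to the top AND of the
disjunct. Within a case, every test has a decision tree of depth less than $b$. Thus,
every $\Pi_0$-subformula can be replaced by a function of $O(1)$ variables, and hence
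by a CNF of constant width. The lowest of the $2j+1$ layers consists of AND gates, so
these CNFs add only one layer. Together with the OR over all disjuncts and cases, this
gives $2j+3$ layers, with the stated size and bottom fan-in.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\T$ exists. Let $d=2j+3$, and take a formula from
Theorem~\ref{thm:sipser} with an OR on top and a large number $V$ of variables. Let
$n$ be the least power of two with $n^{m-1}\geq V$. Since $m-1=6(d-1)(2k+1)$, we have
\[
V^{1/(6(d-1))}>(n/2)^{2k+1}.
\]
Apply Lemma~\ref{lem:circuit} to each of the at most $V$ subformulas directly below
the top gate, and merge the top ORs. The result computes the formula with depth $d$,
size $2^{O(n^{2k})}$ and bottom fan-in $O(1)$. For large $V$, this contradicts
Theorem~\ref{thm:sipser}.
\end{proof}

\section{A Transformation for Total Theories}\label{sec:total}

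The theory of Section~\ref{ssec:theory} is not total: a selection that creates a
cycle leaves atoms unknown. We now show that, among creation-free theories, this
cannot be avoided.

\begin{thm}\label{thm:total}
Let $k\geq1$. Every total creation-free causal theory whose endogenous predicates
have arity at most $k$ has a $k$-ary translation without \textbf{Select} and
\textbf{New}.
\end{thm}

The translation itself need not be total. In this section, $\Delta$ denotes a theory
as in Theorem~\ref{thm:total} and $I$ a structure over its vocabulary.

For each endogenous $P$, take a new predicate $P'$ of the same arity. The
\emph{primed rule} of a leaf $v$ with head $P(\bar a)$ has head $P'(\bar a)$. Its body
is $\body(v)$ with every positive occurrence of an endogenous predicate primed. A set
of leaves \emph{derives} $I$ if the least fixpoint of its primed rules, with the
unprimed symbols interpreted by $I$, gives each $P'$ the value $P^I$. For the set of
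kept leaves, this says that $I$ is a stable fixpoint. A two-valued well-founded
fixpoint is the unique stable fixpoint \citep{DMT00}. Since $\Delta$ is total, it
follows that $I\models\Delta$ if and only if some selection succeeds and its kept
leaves derive $I$.

A creation-free CEE can be read as an FO formula, with \textbf{All}, \textbf{Select},
\textbf{And}, \textbf{Or} and $\leftarrow$ standing for restricted $\forall$,
restricted $\exists$, $\land$, $\lor$ and implication \citep{BVDVc}. Call an instance
\emph{safe} if its FO reading is true in $I$. A leaf is \emph{legal} if its body is
true in $I$ and all instances on its path, itself included, are safe. Two leaves
\emph{clash} if their paths separate at an \textbf{Or}- or \textbf{Select}-instance.
For given occurrences $C$ and $C'$ of atom-expressions, these properties are expressed
by FO formulas $\pr{Legal}_C(\bar x)$ and $\pr{Clash}_{C,C'}(\bar x,\bar y)$ over the
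vocabulary of $\Delta$.

\begin{lemma}\label{lem:supports}
We have $I\models\Delta$ if and only if the root is safe and some set $W$ of legal
leaves, no two of which clash, derives $I$. In that case, $W$ can be chosen with at
most one leaf for each head.
\end{lemma}
\begin{proof}
Suppose that a selection succeeds and that its kept leaves derive $I$. The heads of
relevant leaves are then true. By induction from the leaves, using success, all
relevant instances are safe. For each true endogenous atom, put in $W$ one kept leaf
that derives its primed copy at the first stage at which that copy enters the least
fixpoint. Then $W$ derives $I$. By monotonicity, its leaves have true bodies, so they
are legal. Kept leaves do not clash.

Conversely, given $W$, define a selection as follows. At an \textbf{Or}- or
\textbf{Select}-instance on a path to $W$, follow that path; this is unambiguous
because there are no clashes. At any other such instance that is safe, choose a safe
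child whose guard, if it has one, is true. Make the remaining choices arbitrarily. By
induction from the root, all relevant instances are safe, and every relevant
\textbf{Select}-instance has a relevant child. So the selection succeeds. The heads
of relevant leaves are true, so the least fixpoint for the kept leaves is contained in
the primed copy of $I$. As all leaves in $W$ are kept, it equals that copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
We store $W$ in a hidden order. We use an event $o$, and events $\pr{lo}(d)$ and
$\pr{hi}(d)$ for $d\in D$. For each occurrence $C$ of an atom-expression, with
predicate $P$ and $p$ variables quantified above it, we also use events
$\pr{reg}_{C,i}(\bar a)$, for $0\leq i\leq p$ and all argument tuples $\bar a$ of $P$.
Each of these finitely many kinds of events gets its own pair of $\pr{Ready}$ and
$\pr{Wait}$ predicates, of arity at most $k$. The \emph{arcs} of a leaf $(C,\bar d)$
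with head $P(\bar a)$ are
\[
o\prec\pr{reg}_{C,0}(\bar a),\qquad
\pr{lo}(d_i)\prec\pr{reg}_{C,i}(\bar a),\qquad
\pr{reg}_{C,i}(\bar a)\prec\pr{hi}(d_i)\qquad(1\leq i\leq p).
\]
Let $\pr{Use}_C(\bar x)$ be the \textbf{And}-conjunction of the primed rule and the
arcs of the leaf $(C,\bar x)$. Let $\pr{Skip}_C(\bar x)$ be a rule with the same
primed head and with body $\fa$. The causal theory of the translation consists of:
\begin{itemize}
\item the rules $\pr{Ready}(a)\leftarrow\neg\pr{Wait}(a)$, under \textbf{All}, for each
kind of event;
\item $\All\bar x[\pr{Legal}_C(\bar x)]:\pr{Use}_C(\bar x)\cOr\pr{Skip}_C(\bar x)$, for
each $C$;
\item $\All\bar x,\bar y[\pr{Clash}_{C,C'}(\bar x,\bar y)]:R$, for each $C$ and $C'$,
where $R$ is the \textbf{Or} of the reversed arcs of the leaves $(C,\bar x)$ and
$(C',\bar y)$.
\end{itemize}
The FO sentences say that the root of $\Delta$ is safe, that each $P'$ equals $P$, and
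that all $\pr{Ready}$ predicates are full and all $\pr{Wait}$ predicates are empty.

The predicates of $\Delta$ are exogenous in this theory. For a fixed selection, the
primed rules are positive in the endogenous predicates and share none of them with the
other rules. So the well-founded fixpoint consists of the least fixpoint of the kept
primed rules and of the fixpoint considered in Lemma~\ref{lem:acyclic}.

Given a model of the translation, let $W$ be the set of legal leaves for which
$\pr{Use}$ is chosen. Then $W$ derives $I$. If two of its leaves clashed, one of their
arcs would be imposed in both directions, contrary to Lemma~\ref{lem:acyclic}. By
Lemma~\ref{lem:supports}, $I\models\Delta$.

Conversely, let $I\models\Delta$, and take $W$ from Lemma~\ref{lem:supports} with at
most one leaf for each head. Order the events so that the intervals from $\pr{lo}(d)$
up to $\pr{hi}(d)$ are disjoint and come after $o$. For each $(C,\bar d)\in W$ with
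head $P(\bar a)$, place $\pr{reg}_{C,0}(\bar a)$ after $o$, and place
$\pr{reg}_{C,i}(\bar a)$ in the interval of $d_i$ for $i\geq1$. Place all remaining
events before $o$. Now all arcs of a leaf agree with the order if and only if the leaf
is in $W$. Choose $\pr{Use}$ exactly for the leaves in $W$. Of two clashing leaves, at
least one is outside $W$, so we can choose a reversed arc that agrees with the order.
By Lemma~\ref{lem:acyclic}, this selection yields a model of the translation that
expands $I$.
\end{proof}

Applying this transformation to the causal theory of a translation, and then using
Theorem~\ref{thm:main}, we find:

\begin{corollary}
The theories of Theorem~\ref{thm:main} have no $k$-ary translation whose causal theory
is total and creation-free, whatever its Select-depth.
\end{corollary}

\section{Example: Booking Time Slots}\label{sec:ex}

Expression~\eqref{eq:book} is creation-free, and it is total because no condition
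mentions $\pr{Booked}$. Unnesting its inner \textbf{Select} introduces a ternary
predicate. Theorem~\ref{thm:total} needs only unary ones.

Here, a leaf is a tuple $(c,l,s,t)$. Provided that the root is safe, this leaf is legal
if it satisfies the four qualifications, slot $t$ is booked, and $l$ offers some booked
slot to every student of $c$. It clashes with $(c',l',s',t')$ if
\[
c=c'\land\bigl(l\neq l'\lor(s=s'\land t\neq t')\bigr).
\]
The translation chooses one legal leaf for each booked slot $t$ and stores the course,
lecturer and student of this leaf as the positions of three events indexed by $t$. It
then excludes clashes. The choices that are not needed to explain a booking are covered
by the FO condition for legality. Theorem~\ref{thm:main} shows that this approach cannot
extend to arbitrary theories, in which a choice that causes nothing may still constrain
the order of events.

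\section{Conclusion}\label{sec:concl}

We have established a limit on improvements of the normal form theorem of
\citet{BVDVa}. Under any bound $k\geq1$ on the arity of endogenous and auxiliary
predicates, Select-depth gives a strict hierarchy on finite structures. Hence, every
general transformation to a normal form of bounded height has to raise this arity. For
total creation-free theories, \textbf{Select} can be removed on finite structures
without doing so.

Our separating theories use exogenous predicates whose arity grows with $j$ and $k$. We
do not know whether the hierarchy remains strict over one fixed vocabulary, or whether
Theorem~\ref{thm:total} extends to total theories with \textbf{New}.

\end{document}
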